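\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\title[Null controllability with state-dependent delay]{Null Controllability for Nonautonomous Heat Equations with State-dependent Delay: a Sharp Condition on the Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the null controllability, from an arbitrary nonempty open set, of semilinear heat equations with the delay $\sigma(\|y(t)\|_{L^2})$. The function $\sigma$ is continuous and nondecreasing, and the nonlinear terms are locally Lipschitz and vanish at zero. If $\sum_n\sigma(1/n!)<\infty$, every small history is the start of a controlled trajectory that comes to rest in any prescribed time. A lower order memory term over the delay window is allowed. If moreover $\sigma\not\equiv0$, there is no memory term and the equation is affine in the present state, the same holds for all histories bounded in $C^1$, with no growth condition on the delayed nonlinearity. When the control region is not dense, this global statement is false without delay and false with a constant delay. The series condition is then sharp: if it fails, linear equations with a positive space-independent delayed feedback have arbitrarily small smooth histories that cannot be brought to zero in any time.
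\end{abstract}
\maketitle

\section{Introduction}\label{sec1}

Reaction-diffusion equations in which the reaction responds to past states are standard models in population dynamics. Two classical examples are the diffusive Hutchinson equation
\begin{equation*}
\partial_t y(t,x)=\Delta y(t,x)+r\,y(t,x)\big(1-y(t-\sigma,x)\big)
\end{equation*}
and the diffusive Nicholson equation
\begin{equation*}
\partial_t y(t,x)=\Delta y(t,x)-d\,y(t,x)+r\,y(t-\sigma,x)e^{-y(t-\sigma,x)},
\end{equation*}
see \cite{Wu} for the general theory. When the response is spread over an interval of past times, one obtains an integrodifferential equation, as in heat conduction with memory \cite{Pruss}.

The lag $\sigma$ often depends on the state. In \cite{Aiello}, for instance, the maturation time of a population increases with its total size, and many other models are surveyed in \cite{Hartung}. For parabolic equations, a frequent choice is to let the delay depend on the $L^2$ norm of the present state \cite{DEE,Hernandez}.

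A system is approximately controllable if it can be brought arbitrarily close to any target, and null controllable if it can be brought exactly to zero. The linear heat equation is null controllable in any time from any nonempty open set \cite{FI,LR}. Two kinds of terms are known to destroy this property. The first is a superlinear reaction. In \cite{FCZ}, the authors showed that global null controllability can fail for a growth as mild as $|y|\log^p|y|$ with $p>2$. Positive global results concern slightly superlinear terms \cite{DFGZ,FCZ,Beyond,Critical} or special equations, such as the one-dimensional cubic equation \cite{Cubic}. The second is a hereditary term. The lack of null controllability of heat equations with memory was proved in \cite{GI,HP}, and recently in \cite{SV} for space-dependent kernels. Positive results are available when the control region moves \cite{CZZ,LZZ}, or when the coefficient of a delayed term decays rapidly at the final time, see \cite{ABDM} for a constant delay and \cite{AFM} for a time-varying one.

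For state-dependent delays, attention has gone mainly to approximate controllability. In \cite{Fu}, the author treated semilinear nonautonomous evolution equations. In \cite{DEE}, Diop, Elghandouri and Ezzinbi extended this to integrodifferential equations with a uniformly bounded nonlinearity, and took as their example a heat equation with the delay $\sigma(\|y(t)\|_{L^2})$. Their conclusion is the same as for a constant delay. The purpose of this paper is to show that the dependence on the state can change the answer: it can remove both obstructions described above. We consider the following nonautonomous equation:
\begin{equation}\label{eq}
\left\{\begin{array}{l}
\partial_t y(t)=\Delta y(t)+F\big(t,x,Dy(t),Dy(\rho(t))\big)+\displaystyle\int_{\rho(t)}^{t}G\big(t,s,x,Dy(s)\big)ds+\chi_\omega u(t),\\[10pt]
\rho(t)=t-\sigma\big(\|y(t)\|_{L^2(\Omega)}\big),\qquad y(t)|_{\partial\Omega}=0,\qquad t\in[0,\tau],\\[4pt]
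y(t)=\phi(t),\qquad t\in\,]-\infty,0].
\end{array}\right.
\end{equation}
Here $\Omega\subset\R^N$ is a bounded connected open set with smooth boundary, $\omega\subset\Omega$ is a nonempty open set and $Dy=(y,\nabla y)$. The function $\sigma:\R^+\to\R^+$ is continuous and nondecreasing. The functions $F$ and $G$ are locally Lipschitz in the state variables and vanish at zero, and $\phi$ is bounded and continuous with values in $C^1(\overline\Omega)$. The deciding condition is
\begin{equation}\label{S}
\sum_{n\geq1}\sigma\Big(\frac1{n!}\Big)<+\infty .
\end{equation}
We prove the following results.
\begin{enumerate}
\item If \eqref{S} holds, then small histories can be brought to rest in any time by bounded controls (Theorem \ref{local}).
\item If \eqref{S} holds, $\sigma\not\equiv0$, $G=0$ and $F$ is affine in $Dy(t)$, then all histories can be brought to rest in any time. No growth or sign condition is imposed on the dependence on $Dy(\rho(t))$ (Theorem \ref{global}).
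\item Suppose that \eqref{S} fails and $\omega$ is not dense in $\Omega$. Then linear equations with space-independent coefficients and a positive delayed or distributed feedback are not locally null controllable in any time, even with $L^2$ controls (Theorem \ref{negative}).
\end{enumerate}
For example, $\partial_ty=\Delta y+y(\rho(t))^2+\chi_\omega u$ is globally null controllable in any time for $\sigma(r)=r$. Without delay, and for $\omega$ not dense, it is globally null controllable in no time.

As in \cite{DEE}, the assumptions do not guarantee uniqueness, and controllability means that there are a control and a corresponding mild solution with the required final value. Proposition \ref{unique} gives conditions under which this solution is the only one until it reaches zero. The negative result applies to all mild solutions. We know of no earlier null controllability result for \eqref{eq} in which the delayed term acts outside the control region.

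The factorial in \eqref{S} has a simple origin. Each passage through the delayed term damps a wave of frequency $\mu$ only by a power of $\mu$, while the control acts on it from a distance with strength $e^{-c\mu}$. After $n$ passages, these effects balance at $\mu\approx n\log n$, and the state has size $e^{-Cn\log n}$. The series measures the time needed for infinitely many passages. The global result uses another observation. The control can raise $\|y(t)\|_{L^2}$ by acting inside $\omega$, so it can choose which past state is fed back. It can therefore make the equation skip the large transients that the control itself has created.

Several tools are borrowed. The construction of controls by duality from a Carleman estimate is due to \cite{FI}. Acting only on a short final interval is a device from \cite{BG}, and improving the regularity of a control by cutting off the state is used in \cite{GP}. The fact that hereditary terms carry high frequencies forward in time underlies \cite{GI,SV,WZZ}, and Gaussian wave packets are used to disprove null controllability in \cite{Koenig}.

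We write $X=L^2(\Omega)$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$, and
\begin{equation*}
E=\{v\in C^1(\overline\Omega):\ v|_{\partial\Omega}=0\},\qquad \|v\|_E=\max_{\overline\Omega}|Dv| .
\end{equation*}
Thus $\|v\|\leq|\Omega|^{1/2}\|v\|_E$. The letter $C$ denotes a constant that may change from line to line.

The paper proceeds as follows. Section \ref{sec2} collects estimates for the heat semigroup and fixes the assumptions. In Section \ref{sec3}, we control the linear part, with a Carleman weight built from $\sigma$. In Section \ref{sec4}, we obtain mild solutions of equation \eqref{eq} from solutions with a prescribed delay. The three main theorems are proved in Section \ref{sec5}, and Section \ref{sec6} applies them to some models.

\section{Preliminaries}\label{sec2}

\subsection{The heat semigroup}

Let $(S(t))_{t\geq0}$ be the semigroup generated on $X$ by the Dirichlet Laplacian. An equation $\partial_tv-\Delta v=g$ is always understood with the Dirichlet condition, in the sense of the variation of constants formula. The semigroup is strongly continuous on $E$, and there is $M\geq1$ such that
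\begin{equation}\label{sg}
\|S(t)v\|_E\leq M\|v\|_E,\qquad \|S(t)g\|_E\leq Mt^{-1/2}\|g\|_{\infty},\qquad 0<t\leq1,
\end{equation}
see \cite[Section 3.1]{Lunardi}. We also use the $L^p$ theory of \cite{LSU}. If $g\in L^p(]0,\tau[\times\Omega)$ with $2\leq p<\infty$, the solution with zero initial value is bounded in $W^{2,1}_p$ by $C\|g\|_{L^p}$. If $v\in W^{2,1}_p$, then $Dv\in L^q$ for $1/q>1/p-1/(N+2)$. For $p>N+2$, the space $W^{2,1}_p$ embeds compactly in $C([0,\tau];C^1(\overline\Omega))$.

For a function $g$ on $I\times\Omega$, where $I$ is an interval, we put $|g|_4=(\int_I\|g(t)\|_\infty^4dt)^{1/4}$.

\begin{lem}\label{lin}
There is $C_0\geq1$ with the following property. Let $I=[a,a']$ have length at most $1$, and let $B\in L^\infty(I\times\Omega)^{1+N}$ and $g\in L^\infty(I\times\Omega)$. For each $v(a)\in E$, the equation $\partial_tv-\Delta v=B\cdot Dv+g$ has a unique solution in $C(I;E)$, and
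\begin{equation*}
\sup_I\|v\|_E\leq C_0\exp\big(C_0|B|_4^4\big)\big(\|v(a)\|_E+|g|_4\big).
\end{equation*}
\end{lem}
\begin{proof}
Existence and uniqueness follow from \eqref{sg} and the contraction principle. Since $t^{-1/2}\in L^{4/3}(0,1)$, H\"older's inequality gives
\begin{equation*}
\|v(t)\|_E^4\leq C\big(\|v(a)\|_E^4+|g|_4^4\big)+C\int_a^t\|B(s)\|_\infty^4\|v(s)\|_E^4ds .
\end{equation*}
We conclude by Gr\"onwall's lemma.
\end{proof}

\subsection{Phase space and mild solutions}

The phase space $\cH$ consists of the bounded continuous functions $\phi:\,]-\infty,0]\to E$, with the supremum norm. We make the following assumptions.
\begin{enumerate}
\item[$\mathbf{(H_0)}$] $\sigma:\R^+\to\R^+$ is continuous and nondecreasing.
\item[$\mathbf{(H_1)}$] $F(t,x,Y,Z)$ and $G(t,s,x,Y)$, where $Y,Z\in\R^{1+N}$, are real Borel functions with $F(t,x,0,0)=G(t,s,x,0)=0$. For every $R>0$ there is $L_R$ such that
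\begin{gather*}
|F(t,x,Y,Z)-F(t,x,Y',Z')|\leq L_R\big(|Y-Y'|+|Z-Z'|\big),\\
|G(t,s,x,Y)-G(t,s,x,Y')|\leq L_R|Y-Y'|
\end{gather*}
for all $t,s,x$ and all $Y,Y',Z,Z'$ of modulus at most $R$.
\end{enumerate}
For a continuous function $\rho$ with $\rho(t)\leq t$, we set
\begin{equation*}
\cN_\rho[v](t,x)=F\big(t,x,Dv(t,x),Dv(\rho(t),x)\big)+\int_{\rho(t)}^tG\big(t,s,x,Dv(s,x)\big)ds .
\end{equation*}
This operator is local in $x$. We denote by $\cN^R_\rho$ the truncated operator, in which each value of $Dv$ is replaced by its projection on the closed ball of radius $R$. If $z=v_1-v_2$, then at every point $x$,
\begin{equation}\label{lip}
\big|\cN^R_\rho[v_1]-\cN^R_\rho[v_2]\big|(t)\leq L_R\Big(|Dz(t)|+|Dz(\rho(t))|+\int_{\rho(t)}^t|Dz(s)|ds\Big).
\end{equation}

\begin{lem}\label{cont}
Assume $\mathbf{(H_1)}$. Let $I=[a,a']$ have length at most $1$, and let $\rho$ be continuous on $I$ with $0\leq t-\rho(t)\leq \bar r$. Every $v\in C(]-\infty,a];E)$ has a unique continuation in $C(]-\infty,a'];E)$ that solves $\partial_tv-\Delta v=\cN_\rho^R[v]$ on $I$. Moreover,
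\begin{equation*}
\sup_I\|v\|_E\leq C\sup_{[\min\rho,\,a]}\|v\|_E,
\end{equation*}
where $C$ depends only on $\Omega$, $L_R$ and $\bar r$.
\end{lem}
\begin{proof}
By \eqref{sg} and \eqref{lip}, the contraction principle applies on successive intervals of a fixed length. Since $\cN^R_\rho[0]=0$, the estimate follows as in Lemma \ref{lin}, applied to the running supremum of $\|v\|_E$.
\end{proof}

\begin{defn}
Let $\phi\in\cH$ and $u\in L^\infty(]0,\tau[\times\Omega)$. A mild solution of equation \eqref{eq} is a function $y\in C(]-\infty,\tau];E)$ that equals $\phi$ on $]-\infty,0]$ and satisfies, with $\rho(t)=t-\sigma(\|y(t)\|)$,
\begin{equation*}
y(t)=S(t)\phi(0)+\int_0^tS(t-s)\big[\cN_\rho[y](s)+\chi_\omega u(s)\big]ds,\qquad t\in[0,\tau].
\end{equation*}
\end{defn}

\begin{defn}
A history $\phi$ is null controllable on $[0,\tau]$ if there are a bounded control $u$ and a corresponding mild solution with $y(\tau)=0$. Equation \eqref{eq} is locally null controllable on $[0,\tau]$ if this holds for all $\phi$ in a neighborhood of $0$ in $\cH$. It is globally null controllable on $[0,\tau]$ if this holds for all $\phi\in\cH$.
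\end{defn}

\begin{rem}\label{rest}
If $\sigma(0)=0$ and $y(\tau)=0$, then extending $y$ and $u$ by zero gives a mild solution for all later times, because $\rho(t)=t$ for $t\geq\tau$. So the system is brought to rest, and $\phi$ is null controllable on every longer interval.
\end{rem}

\subsection{The series condition}

\begin{lem}\label{series}
Assume $\mathbf{(H_0)}$. Condition \eqref{S} implies $\sigma(0)=0$, and it is equivalent to
\begin{equation*}
\int_3^{+\infty}\frac{\sigma(e^{-r})}{\log r}\,dr<+\infty .
\end{equation*}
\end{lem}
\begin{proof}
The first claim holds because $\sigma(0)\leq\sigma(1/n!)$. On the interval $[\log n!,\log(n+1)!]$, the function $\sigma(e^{-r})$ lies between $\sigma(1/(n+1)!)$ and $\sigma(1/n!)$. The integral of $1/\log r$ over this interval tends to $1$ as $n\to+\infty$.
\end{proof}

\section{Controllability results for the linear part}\label{sec3}

We start with an approximate controllability result in $E$ whose cost is uniform with respect to the coefficients. It rests on the following known fact.

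\begin{thm}[{\cite[Theorem 3.1]{DFGZ}}]\label{dfgz}
Let $K,\eta>0$. There is $C=C(\Omega,\omega,K,\eta)$ such that, whenever $\|B\|_\infty\leq K$ and $v(0)\in X$, some control with $\|h\|_\infty\leq C\|v(0)\|$ drives the solution of $\partial_tv-\Delta v=B\cdot Dv+\chi_\omega h$ to $v(\eta)=0$.
\end{thm}

\begin{lem}\label{steer}
Let $K,R,\delta>0$ and $0<\eps\leq1$. There is $R_1\geq R$ with the following property. If $\|B\|_\infty\leq K$, $\|g\|_\infty\leq K$ and $\|v(a)\|_E\leq R$, then for some bounded control $h$ the solution of
\begin{equation*}
\partial_tv-\Delta v=B\cdot Dv+g+\chi_\omega h
\end{equation*}
satisfies $\|v\|_E\leq R_1$ on $[a,a+\eps]$ and $\|v(a+\eps)\|_E\leq\delta$.
\end{lem}
\begin{proof}
Choose $0<\eta<\eps$ with $C_0\exp(C_0K^4)K\eta^{1/4}\leq\delta$, and take $h=0$ up to time $a+\eps-\eta$. On the remaining interval, write $v=v_1+v_2$, where $v_1$ carries the initial value and the control, and $v_2$ carries the source $g$. Theorem \ref{dfgz} gives $h$ with $v_1(a+\eps)=0$, and Lemma \ref{lin} gives $\|v_2\|_E\leq\delta$. The same two results bound $h$ and $v$ in terms of $K$, $R$ and $\eta$ only.
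\end{proof}

We now fix a ball $\omega_0$ with $\overline{\omega_0}\subset\omega$. We use the estimate of Fursikov and Imanuvilov on the time interval $]0,2[$, with its second parameter fixed.

\begin{thm}[{\cite{FI}, \cite[Lemma 1.3]{FCG}}]\label{carl}
Let $\ell(t)=1/(t(2-t))$. There are a positive function $\beta\in C^2(\overline\Omega)$ and constants $s_0,C$ such that
\begin{equation*}
\int_0^2\!\!\int_\Omega(s\ell)^3e^{-2s\ell\beta}\varphi^2\leq C\int_0^2\!\!\int_\Omega e^{-2s\ell\beta}|\partial_t\varphi+\Delta\varphi|^2+C\int_0^2\!\!\int_{\omega_0}(s\ell)^3e^{-2s\ell\beta}\varphi^2
\end{equation*}
for all $s\geq s_0$ and all $\varphi\in W^{2,1}_2$ that vanish on $]0,2[\times\partial\Omega$.
\end{thm}

After rescaling $s$, we may assume that $\beta\geq2$. We put $\bar\beta=\max\beta$. In the rest of this section, we assume $\mathbf{(H_0)}$ and \eqref{S}. By Lemma \ref{series}, the function
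\begin{equation*}
\gamma(r)=r^{-5/4}+4\bar\beta\,\frac{\sigma(e^{-r})}{\log r},\qquad r\geq3,
\end{equation*}
is continuous, decreasing and integrable. In particular, $r\gamma(r)\to0$ as $r\to+\infty$. Given $\theta_0\geq3$, we set $t_*=\int_{\theta_0}^{+\infty}\gamma(r)dr$ and $\tau_*=2t_*$, and we define $\theta:\,]0,\tau_*[\,\to[\theta_0,+\infty[$ by
\begin{equation*}
\int_{\theta_0}^{\theta(t)}\gamma(r)dr=|t-t_*| .
\end{equation*}
Then $\theta$ tends to $+\infty$ at both endpoints, and $|\theta'|=1/\gamma(\theta)\leq\theta^{5/4}$ for $t\neq t_*$. Also, $\tau_*\to0$ as $\theta_0\to+\infty$. Let
\begin{equation}\label{m}
m_*(t)=\begin{cases}e^{-\theta_0},&0\leq t\leq t_*,\\ e^{-\theta(t)},&t_*\leq t<\tau_*,\\ 0,&t=\tau_*,\end{cases}
\qquad \rho_*(t)=t-\sigma(m_*(t)),\qquad w=\theta^{1/2}e^{\theta\beta}.
\end{equation}
The function $m_*$ is nonincreasing and Lipschitz. Hence
\begin{equation}\label{expand}
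\rho_*(t)-\rho_*(s)\geq t-s\quad\text{for }s\leq t,\qquad \rho_*(\tau_*)=\tau_* .
\end{equation}
The next lemma says that the weight grows at most by a small power of $\theta$ across one delay window.

\begin{lem}\label{window}
If $0<s\leq t<\tau_*$ and $s\geq\rho_*(t)$, then $e^{\theta(t)\beta(x)}\leq2\theta_0^{-1/4}w(s,x)$ for all $x\in\Omega$.
\end{lem}
\begin{proof}
We claim that
\begin{equation}\label{osc}
\theta(t)-\theta(s)\leq\frac{\log\theta(t)}{4\bar\beta}.
\end{equation}
This is clear if $t\leq t_*$ or $s=t$. Otherwise $\sigma(e^{-\theta(t)})\geq t-s>0$. Let $s'=\max(s,t_*)$, so that $\theta(s')\leq\theta(s)$. Since $\gamma$ decreases,
\begin{equation*}
\sigma(e^{-\theta(t)})\geq t-s'=\int_{\theta(s')}^{\theta(t)}\gamma(r)dr\geq\big(\theta(t)-\theta(s')\big)\,4\bar\beta\,\frac{\sigma(e^{-\theta(t)})}{\log\theta(t)},
\end{equation*}
which gives \eqref{osc}. It follows that $\theta(t)\leq2\theta(s)$, and then
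\begin{equation*}
e^{\theta(t)\beta}\leq\theta(t)^{1/4}e^{\theta(s)\beta}\leq2\theta(s)^{-1/4}w(s)\leq 2\theta_0^{-1/4}w(s). \qedhere
\end{equation*}
\end{proof}

Let $Q=\,]0,\tau_*[\times\Omega$ and $Q_0=\,]0,\tau_*[\times\omega_0$. Let $\cG$ be the Hilbert space with norm $\|g\|_\cG=\|e^{\theta\beta}g\|_{L^2(Q)}$.

\begin{prop}\label{weighted}
There is $C_*$, independent of $\theta_0$, such that the following holds for all large $\theta_0$. To each $g\in\cG$ one can associate linearly a control $h\in L^2(Q_0)$ such that the solution $z_g$ of
\begin{equation}\label{z}
\partial_tz-\Delta z=g+\chi_{\omega_0}h,\qquad z(0)=0,
\end{equation}
satisfies
\begin{equation}\label{zest}
\sup_{0<t<\tau_*}\|w(t)z_g(t)\|+\|wDz_g\|_{L^2(Q)}\leq C_*\|g\|_\cG .
\end{equation}
\end{prop}
\begin{proof}
We proceed in three steps. No constant below depends on $\theta_0$.

\textbf{Step (1):} A Carleman estimate with the weight $\theta$. If $s\geq\max(s_0,2)$ and $|t-1|\leq s^{-1/2}$, then $s\leq s\ell(t)\leq s+2$. By Theorem \ref{carl} and a translation in time,
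\begin{equation}\label{frozen}
\int_\R\!\int_\Omega e^{-2s\beta}\varphi^2\leq Cs^{-3}\int_\R\!\int_\Omega e^{-2s\beta}|\partial_t\varphi+\Delta\varphi|^2+C\int_\R\!\int_{\omega_0}e^{-2s\beta}\varphi^2
\end{equation}
whenever $\varphi$ vanishes on $\partial\Omega$ and is supported in a time interval of length at most $2s^{-1/2}$.

The function $\Theta(t)=\operatorname{sgn}(t-t_*)(\theta(t)-\theta_0)$ is a $C^1$ bijection from $]0,\tau_*[$ onto $\R$, with $\Theta'=1/\gamma(\theta)$. For large $\theta_0$ we have $\theta\leq\Theta'\leq\theta^{5/4}$. Take $\alpha\in C_c^\infty(]-1,1[)$ with $\sum_{k\in\mathbb Z}\alpha(\cdot-k)^2=1$, and put $\alpha_k=\alpha(\Theta-k)$ and $r_k=\theta_0+|k|$. On the support of $\alpha_k$ we have $|\theta-r_k|\leq1$. This support lies in an interval of length at most $2/(r_k-1)\leq2r_k^{-1/2}$. Moreover, $\sum_k|\alpha_k'|^2\leq C\theta^{5/2}$.

Let $\varphi\in C^\infty(\overline Q)$ vanish on the lateral boundary. We apply \eqref{frozen} to $\alpha_k\varphi$ with $s=r_k$ and sum over $k$. The terms containing $\alpha_k'$ contribute at most $C\iint_Q\theta^{-1/2}e^{-2\theta\beta}\varphi^2$, which is absorbed by the left side for large $\theta_0$. Thus
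\begin{equation}\label{carl2}
\iint_Qe^{-2\theta\beta}\varphi^2\leq C\iint_Q\theta^{-3}e^{-2\theta\beta}|\partial_t\varphi+\Delta\varphi|^2+C\iint_{Q_0}e^{-2\theta\beta}\varphi^2 .
\end{equation}

\textbf{Step (2):} Duality. By \eqref{carl2}, the linear form
\begin{equation*}
\big(\theta^{-3/2}e^{-\theta\beta}(\partial_t\varphi+\Delta\varphi),\ e^{-\theta\beta}\varphi|_{Q_0}\big)\longmapsto\iint_Qg\varphi
\end{equation*}
is well defined on a subspace of $L^2(Q)\times L^2(Q_0)$ and has norm at most $C\|g\|_\cG$. Its Riesz representative in the closure of this subspace gives a pair $(z,h)$, linear in $g$, such that
\begin{equation}\label{dual}
\|\theta wz\|_{L^2(Q)}+\|e^{\theta\beta}h\|_{L^2(Q_0)}\leq C\|g\|_\cG
\end{equation}
and
\begin{equation*}
-\iint_Qz(\partial_t\varphi+\Delta\varphi)=\iint_Q(g+\chi_{\omega_0}h)\varphi
\end{equation*}
for all $\varphi$ as above. The solution of \eqref{z} satisfies the same identity when $\varphi(\tau_*)=0$. For such $\varphi$, the function $\partial_t\varphi+\Delta\varphi$ can be any element of $C_c^\infty(Q)$. Therefore $z$ is the solution of \eqref{z}, and $z\in W^{2,1}_2(Q)$.

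\textbf{Step (3):} Energy estimate. We have $|\partial_tw|\leq C\theta^{5/4}w$ and $|\nabla w|\leq C\theta w$. Multiplying \eqref{z} by $w^2z$ and integrating over $\Omega$, we obtain
\begin{equation*}
\frac d{dt}\|wz\|^2+\|w\nabla z\|^2\leq C\|\theta wz\|^2+\|e^{\theta\beta}(g+\chi_{\omega_0}h)\|^2 .
\end{equation*}
Since $\int_0^{t_*}\theta^2dt=\int_{\theta_0}^{+\infty}r^2\gamma(r)dr=+\infty$, estimate \eqref{dual} shows that $\|wz\|$ tends to zero along a sequence of times tending to $0$. We integrate from these times and use \eqref{dual} again to get \eqref{zest}.
\end{proof}

\section{Construction of mild solutions of equation (\ref{eq})}\label{sec4}

Throughout this section we assume $\mathbf{(H_0)}$ and $\mathbf{(H_1)}$. We fix $e_\omega\in C_c^\infty(\omega)$ with $\|e_\omega\|=1$. The plan is to prescribe the norm $m(t)$ of the solution, solve the equation with the resulting delay, and then correct the norm with a multiple of $e_\omega$.

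\begin{defn}
A pair on $[0,\tau]$ issued from $\phi$ consists of $v\in C(]-\infty,\tau];E)$ and $m\in C([0,\tau];\R^+)$ such that $v=\phi$ on $]-\infty,0]$ and, for some bounded $h$,
\begin{equation*}
\partial_tv-\Delta v=\cN_\rho[v]+\chi_\omega h\quad\text{on }[0,\tau],\qquad\text{where }\rho(t)=t-\sigma(m(t)).
\end{equation*}
\end{defn}

At $t=0$ the norm is imposed by the history. The following lemma raises it. Its proof uses Schauder's theorem, as in \cite[Section 4]{DEE}.

\begin{lem}\label{start}
Let $\phi\in\cH$. For every sufficiently small $t_0>0$, the following holds for $\Lambda=2$, and for all $\Lambda>0$ if $G=0$. There is a pair on $[0,t_0]$ issued from $\phi$ such that
\begin{equation*}
\|v(t)\|_E\leq2M\|\phi\|_\cH\quad\text{and}\quad m(t)=\Big\|v(t)+\frac{\Lambda t}{t_0}e_\omega\Big\|,\qquad t\in[0,t_0].
\end{equation*}
\end{lem}
\begin{proof}
If $\phi=0$, take $v=0$. Otherwise let $R=2M\|\phi\|_\cH$. Let $\mathcal Z$ be the closed convex set of all $v\in C([0,t_0];E)$ with $v(0)=\phi(0)$ and $\|v\|_E\leq R$, extended by $\phi$ to negative times. For $v\in\mathcal Z$, define $m$ by the formula in the statement, put $\rho_v(t)=t-\sigma(m(t))$ and set
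\begin{equation*}
\mathcal P(v)(t)=S(t)\phi(0)+\int_0^tS(t-s)\cN_{\rho_v}[v](s)ds .
\end{equation*}
In both cases of the statement, $|\cN_{\rho_v}[v]|\leq K:=L_RR\big(2+\sigma(|\Omega|^{1/2}R+2)\big)$. By \eqref{sg}, $\mathcal P$ maps $\mathcal Z$ into itself if $t_0\leq1$ and $2K\sqrt{t_0}\leq\|\phi\|_\cH$.

If $v_n\to v$ in $\mathcal Z$, then $\rho_{v_n}\to\rho_v$ uniformly. Since $v$ is uniformly continuous on compact intervals, $\cN_{\rho_{v_n}}[v_n]\to\cN_{\rho_v}[v]$ uniformly. So $\mathcal P$ is continuous. The integral term in $\mathcal P(v)$ is bounded in $W^{2,1}_p$ for $p>N+2$, so $\mathcal P(\mathcal Z)$ is relatively compact. Schauder's theorem gives a fixed point, which is the required pair with $h=0$.
\end{proof}

\begin{lem}\label{lift}
Let $(v,m)$ be a pair on $[0,\tau]$ issued from $\phi$. Let $0<t_0<\tau$ and $\lambda>0$, and assume that
\begin{enumerate}
\item[(i)] $m(t)=\|v(t)+\lambda te_\omega\|$ on $[0,t_0]$;
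\item[(ii)] $m$ is Lipschitz on $[t_0,\tau]$, and $\|v\|<m$ on $[t_0,\tau[$;
\item[(iii)] $m(\tau)=0$, and $\|v(t)\|=O(m(t)^2)$ as $t\to\tau$.
\end{enumerate}
Then $\phi$ is null controllable on $[0,\tau]$.
\end{lem}
\begin{proof}
The function $g=\partial_tv-\Delta v$ is bounded. Put $\pi=\langle v,e_\omega\rangle$. Then
\begin{equation}\label{der}
\pi'=\langle v,\Delta e_\omega\rangle+\langle g,e_\omega\rangle,\qquad (\|v\|^2)'=-2\|\nabla v\|^2+2\langle g,v\rangle,
\end{equation}
and both derivatives are bounded. Define $\kappa(t)=0$ for $t\leq0$, $\kappa(t)=\lambda t$ on $[0,t_0]$, and
\begin{equation*}
\kappa=-\pi+\sqrt{q},\qquad q=\pi^2+m^2-\|v\|^2,\qquad\text{on }[t_0,\tau].
\end{equation*}
By (ii), on $[t_0,\tau[$ this is the only positive root of $\|v+\kappa e_\omega\|=m$. Hence the two definitions agree at $t_0$, and $\kappa$ is locally Lipschitz on $[0,\tau[$.

Near $\tau$, (iii) and \eqref{der} give $\sqrt q\geq m/2$ and $|q'|\leq C(m+\|\nabla v\|^2)$. Since $g$ is bounded and $\|(-\Delta)^{3/4}S(t)\|_{\mathcal L(X)}\leq Ct^{-3/4}$, the function $(-\Delta)^{3/4}v$ is bounded in $X$ on $[t_0,\tau]$. By interpolation,
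\begin{equation*}
\|\nabla v\|^2\leq\|v\|^{2/3}\|(-\Delta)^{3/4}v\|^{4/3}\leq Cm^{4/3}
\end{equation*}
near $\tau$. Thus $\kappa$ is Lipschitz on $[0,\tau]$.

Let $y=v+\kappa e_\omega$. Then $\|y(t)\|=m(t)$ on $[0,\tau]$. So the delayed time $\rho$ of the pair is the one that equation \eqref{eq} assigns to $y$, and $y(\tau)=0$. The function
\begin{equation*}
u=\chi_\omega h+\kappa'e_\omega-\kappa\Delta e_\omega+\cN_\rho[v]-\cN_\rho[y]
\end{equation*}
is bounded. It vanishes outside $\omega$, because $\cN_\rho$ is local in $x$. By construction, $y$ is a mild solution with control $u$.
\end{proof}

The next result is not needed for the main theorems. It shows that for more regular data, the controls we construct drive every mild solution to zero.

\begin{prop}\label{unique}
Assume that $\sigma$ is locally Lipschitz on $]0,+\infty[$ and that $F$ does not depend on the delayed gradient. Let $\phi\in\cH$ be Lipschitz with values in $X$, with $\phi(0)\in H^2(\Omega)$. Then two mild solutions with history $\phi$ and the same bounded control coincide until the first time $t\geq0$ at which one of them vanishes.
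\end{prop}
\begin{proof}
Let $y,\tilde y$ be the solutions, with delayed times $\rho,\tilde\rho$, and put $\varpi(r)=r\log(e+1/r)$. The function $\partial_ty-\Delta y$ is bounded, and $\|(S(r)-I)S(s)\|_{\mathcal L(X)}\leq\min(1,r/s)$. The variation of constants formula and the assumptions on $\phi$ therefore give $\|y(t)-y(s)\|\leq C\varpi(|t-s|)$.

Suppose that $z=y-\tilde y$ vanishes up to a time $t_1\geq0$ with $y(t_1)\neq0$, and set $\mathcal E(t)=\sup_{s\leq t}\|z(s)\|^2$. For $t>t_1$ close to $t_1$, we have $|\rho(t)-\tilde\rho(t)|\leq C\|z(t)\|$. Hence
\begin{equation*}
\|\cN_\rho[y](t)-\cN_{\tilde\rho}[\tilde y](t)\|\leq C\varpi\big(\mathcal E(t)^{1/2}\big)+C\|\nabla z(t)\|+C\int_{t_1}^t\|\nabla z(s)\|ds .
\end{equation*}
We multiply the equation for $z$ by $z$, integrate, and absorb the gradient terms by Young's inequality. This gives $\mathcal E(t)\leq C\int_{t_1}^t\varpi(\mathcal E(s))ds$. By Osgood's lemma, $\mathcal E=0$ near $t_1$, which proves the claim.
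\end{proof}

\section{Null controllability for equation (\ref{eq})}\label{sec5}

\subsection{Small histories}

The following proposition is the last stage of both positive results. It needs smallness only on a short window of the past.

\begin{prop}\label{final}
Assume $\mathbf{(H_0)}$, $\mathbf{(H_1)}$ and \eqref{S}, and let $0<\eps\leq1$. There are $\tau_*\in\,]0,\eps]$ and $m_0,\delta_0\in\,]0,1[$, with
\begin{equation*}
\sigma(m_0)\leq\eps\quad\text{and}\quad|\Omega|^{1/2}\delta_0<m_0,
\end{equation*}
such that the following holds for every $T>0$. Let $(v,m)$ be a pair on $[0,T]$ with $m(T)=m_0$ and $\|v\|_E\leq\delta_0$ on $[T-\eps,T]$. Then it extends to a pair on $[0,T+\tau_*]$. On $[T,T+\tau_*]$, the function $m$ is Lipschitz, nonincreasing and vanishes exactly at $T+\tau_*$, and $\|v\|\leq m^2$.
\end{prop}
\begin{proof}
The constants in $\mathbf{(H_1)}$ do not depend on time, so we translate $T$ to $0$. We use the notation of Section \ref{sec3}. Fix $\theta_0$ so large that Proposition \ref{weighted} applies and
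\begin{equation*}
\tau_*\leq\eps,\qquad\sigma(e^{-\theta_0})\leq\eps,\qquad 6L_1C_*\theta_0^{-1/4}\leq\tfrac12 .
\end{equation*}
Put $m_0=e^{-\theta_0}$ and continue $m$ by the function $m_*$ in \eqref{m}. Then $t-\eps\leq\rho_*(t)\leq t$. The truncated operator $\tilde\cN=\cN^1_{\rho_*}$ is defined on $C([-\eps,\tau_*];H^1_0(\Omega))$ and satisfies $|\tilde\cN|\leq3L_1$. From now on, constants may depend on $\theta_0$ but not on $\delta_0$ or on the pair.

\textbf{Step (1):} A contraction. Let $\bar v$ be the continuation of $v$ that solves $\partial_t\bar v-\Delta\bar v=\tilde\cN[\bar v]$ on $[0,\tau_*]$. By Lemma \ref{cont}, $\|\bar v\|_E\leq C\delta_0$ on $[-\eps,\tau_*]$. Let $\zeta:\R\to[0,1]$ be smooth, with $\zeta=1$ for $t\leq t_*/2$ and $\zeta=0$ for $t\geq t_*$. For $g\in\cG$, extend $z_g$ by zero to negative times and set
\begin{equation*}
\Phi(g)=\tilde\cN[\zeta\bar v+z_g]-\zeta\tilde\cN[\bar v]-\zeta'\bar v .
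\end{equation*}
The function $\Phi(0)$ is bounded by $C\delta_0$. It vanishes when $t\leq t_*/2$ and when $\rho_*(t)\geq t_*$. By \eqref{expand}, it is supported in a fixed compact subinterval of $]0,\tau_*[$. Hence $\|\Phi(0)\|_\cG\leq C\delta_0$.

Let $g_1,g_2\in\cG$ and $W=w|Dz_{g_1-g_2}|$, extended by zero to $t\leq0$. By \eqref{lip} and Lemma \ref{window},
\begin{equation*}
e^{\theta(t)\beta}|\Phi(g_1)-\Phi(g_2)|(t)\leq2L_1\theta_0^{-1/4}\Big(W(t)+W(\rho_*(t))+\int_0^{\tau_*}W(s)ds\Big).
\end{equation*}
Each of the three terms in parentheses has $L^2(Q)$ norm at most $\|W\|_{L^2(Q)}$. For the second, this is because $\rho_*^{-1}$ is $1$-Lipschitz by \eqref{expand}. For the third, it is because $\tau_*\leq1$. By \eqref{zest},
\begin{equation*}
\|\Phi(g_1)-\Phi(g_2)\|_\cG\leq6L_1C_*\theta_0^{-1/4}\|g_1-g_2\|_\cG\leq\tfrac12\|g_1-g_2\|_\cG .
\end{equation*}
So $\Phi$ has a fixed point $g$, and $\|g\|_\cG\leq C\delta_0$. Let $z=z_g$. Since $\beta\geq2$, estimate \eqref{zest} gives
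\begin{equation}\label{small}
\|z(t)\|\leq C\delta_0\,m_*(t)^2,\qquad\|Dz\|_{L^2(Q)}\leq C\delta_0 .
\end{equation}

\textbf{Step (2):} Regularity away from $\omega_0$. Fix $p>N+2$. Since $g=\Phi(g)$, we have $|g|\leq C$. Together with $\|g\|_{L^2(Q)}\leq C\delta_0$, this gives $\|g\|_{L^p(Q)}\leq C\delta_0^{2/p}$. If $\xi\in C^\infty(\overline\Omega)$ vanishes near $\overline{\omega_0}$, then
\begin{equation}\label{cut}
\partial_t(\xi z)-\Delta(\xi z)=\xi g-2\nabla\xi\cdot\nabla z-z\Delta\xi,\qquad(\xi z)(0)=0 .
\end{equation}
For $2\leq q\leq p$, an $L^q$ bound for $Dz$ on the support of $\xi$ therefore gives a $W^{2,1}_q$ bound for $\xi z$. This in turn bounds $D(\xi z)$ in $L^{\tilde q}$ whenever $1/\tilde q>1/q-1/(N+2)$. Starting from \eqref{small} and using finitely many nested cut-off functions, we reach $q=p$. Thus, for every such $\xi$,
\begin{equation*}
\xi z\in C([0,\tau_*];E)\quad\text{and}\quad\sup_{[0,\tau_*]}\|\xi z\|_E\leq C_\xi\,\delta_0^{2/p}.
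\end{equation*}
Applying this to a cut-off function equal to $1$ near the support of $\xi$, we see that the right side of \eqref{cut} is bounded.

\textbf{Step (3):} Conclusion. Fix such a $\xi$ with $0\leq\xi\leq1$ and $\xi=1$ near $\overline\Omega\setminus\omega$. Continue $v$ by $v=\zeta\bar v+\xi z$. If $\delta_0$ is small, then $\|v\|_E\leq1$ on $[-\eps,\tau_*]$, so $\tilde\cN[v]=\cN_{\rho_*}[v]$. The function $\partial_tv-\Delta v$ is bounded, and outside $\omega$ it equals
\begin{equation*}
\zeta\tilde\cN[\bar v]+\zeta'\bar v+g=\tilde\cN[\zeta\bar v+z]=\cN_{\rho_*}[v].
\end{equation*}
Hence $(v,m)$ is a pair. Finally, $m_*$ is constant on $[0,t_*]$ and $\zeta=0$ afterwards, so \eqref{small} gives $\|v\|\leq C\delta_0m_*^2$ on $[0,\tau_*]$. It remains to decrease $\delta_0$ so that $C\delta_0\leq1$ and $|\Omega|^{1/2}\delta_0<m_0$.
\end{proof}

\begin{thm}\label{local}
Assume $\mathbf{(H_0)}$, $\mathbf{(H_1)}$ and \eqref{S}. Then equation \eqref{eq} is locally null controllable on $[0,\tau]$ for every $\tau>0$.
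\end{thm}
\begin{proof}
Apply Proposition \ref{final} with $\eps=\min(1,\tau/2)$, and let $2M\|\phi\|_\cH\leq\delta_0$. Lemma \ref{start} with $\Lambda=2$ gives a pair on some interval $[0,t_0]$, $t_0\leq\tau/2$, with $\|v\|_E\leq\delta_0$. Since $\|v\|<m_0<1$, we have $m(0)<m_0<m(t_0)$. We restrict the pair to an interval $[0,T]$ with $T>0$ and $m(T)=m_0$, and extend it by Proposition \ref{final}. By Lemma \ref{lift}, $\phi$ is null controllable on $[0,T+\tau_*]$. Since $T+\tau_*\leq\tau$, Remark \ref{rest} ends the proof.
\end{proof}

\subsection{Arbitrary histories}

We add the following assumption.
\begin{enumerate}
\item[$\mathbf{(H_2)}$] $G=0$ and $F(t,x,Y,Z)=B(t,x,Z)\cdot Y+f(t,x,Z)$.
\end{enumerate}
By $\mathbf{(H_1)}$, the functions $B$ and $f$ are bounded when $Z$ is bounded, and $|f|\leq L_R|Z|$ for $|Z|\leq R$. Nothing is required of their growth as $|Z|\to+\infty$.

\begin{thm}\label{global}
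Assume $\mathbf{(H_0)}$--$\mathbf{(H_2)}$, \eqref{S} and $\sigma\not\equiv0$. Then equation \eqref{eq} is globally null controllable on $[0,\tau]$ for every $\tau>0$.
\end{thm}
\begin{proof}
Let $\phi\in\cH$. We first fix the constants, in the following order. Choose $m_1\geq1$ with $\sigma(m_1)>0$, and $\eps\in\,]0,1]$ with $5\eps\leq\tau$ and $2\eps\leq\sigma(m_1)$. Let $\tau_*,m_0,\delta_0$ be given by Proposition \ref{final}. Put $R=\max(1,2M\|\phi\|_\cH)$, and choose $K$ such that
\begin{equation*}
|B(t,x,Z)|\leq K\quad\text{and}\quad|f(t,x,Z)|\leq K\min(1,|Z|)\qquad\text{for }|Z|\leq R.
\end{equation*}
Choose $\delta\in\,]0,1/2]$ with
\begin{equation}\label{delta}
C_0\exp\big(C_0(K+1)^4\big)(2K+2)\,\delta\leq\delta_0 .
\end{equation}
Let $R_1$ be given by Lemma \ref{steer}, and let $K_1>0$ bound $|B|$ and $|f|$ for $|Z|\leq R_1$. We now build a pair in four steps.

\textbf{Step (1):} We raise the norm. Lemma \ref{start}, with $t_0\leq\eps$ and $\Lambda$ large, gives a pair on $[0,t_0]$ such that $\|v\|_E\leq R$ on $]-\infty,t_0]$ and
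\begin{equation*}
\bar m:=m(t_0)>\max\big(m_1,|\Omega|^{1/2}R_1\big).
\end{equation*}
We put $t_j=t_0+j\eps$ for $j=1,2,3$.

\textbf{Step (2):} We make $v$ small at two instants. Take $m=\bar m$ on $[t_0,t_2]$. On this interval, $\rho(t)\leq t-2\eps\leq t_0$. So $B(t,x,Dv(\rho(t)))$ and $f(t,x,Dv(\rho(t)))$ are already known, and they are bounded by $K$. We apply Lemma \ref{steer} on $[t_0,t_1]$ and then on $[t_1,t_2]$. This extends the pair to $[0,t_2]$, with
\begin{equation*}
\|v\|_E\leq R_1\ \text{ on }]-\infty,t_2],\qquad\|v(t_1)\|_E\leq\delta,\qquad\|v(t_2)\|_E\leq\delta .
\end{equation*}
In particular, $\|v\|<m$ on $[t_0,t_2]$.

\textbf{Step (3):} We keep $v$ small on the whole interval $[t_2,t_3]$ by holding the delayed time near $t_1$. By continuity, there is $\eta\in\,]0,\eps]$ with $\|v\|_E\leq2\delta$ on $[t_1,t_1+\eta]$. Divide $[t_2,t_3]$ into finitely many intervals $[a_i,a_{i+1}]$ of length at most $\eta$. Since
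\begin{equation*}
\sigma(m_0)\leq\eps\leq a_i-t_1\leq2\eps\leq\sigma(\bar m),
\end{equation*}
there are $\mu_i\in[m_0,\bar m]$ with $\sigma(\mu_i)=a_i-t_1$. Choose a continuous piecewise affine function $m:[t_2,t_3]\to[m_0,\bar m]$ with $m(t_2)=\bar m$ and $m(t_3)=m_0$. We require that $m=\mu_i$ on $[a_i,a_{i+1}]\setminus J$, where the exceptional set $J$ is so small that $K_1|J|^{1/4}\leq\delta$. Then
\begin{equation}\label{pin}
\rho(t)\in[t_1,t_1+\eta]\qquad\text{for }t\in[t_2,t_3]\setminus J .
\end{equation}

By Lemma \ref{cont}, we continue $v$ to $[t_2,t_3]$ as the solution of $\partial_tv-\Delta v=\cN_\rho^{R_1}[v]$. The projection on a ball multiplies a vector by a number in $[0,1]$. So this equation can be written as
\begin{equation*}
\partial_tv-\Delta v=\tilde B\cdot Dv+\tilde g,\qquad|\tilde B|\leq K_1,\quad|\tilde g|\leq K_1 .
\end{equation*}
By \eqref{pin}, we have the better bounds $|\tilde B|\leq K$ and $|\tilde g|\leq2K\delta$ for $t\notin J$. Hence $|\tilde B|_4\leq K+1$ and $|\tilde g|_4\leq(2K+1)\delta$. Lemma \ref{lin} and \eqref{delta} give
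\begin{equation*}
\|v\|_E\leq\delta_0\qquad\text{on }[t_2,t_3].
\end{equation*}
Since $\delta_0\leq R_1$, the truncation is never active, and we have a pair on $[0,t_3]$. Moreover, $\|v\|<m_0\leq m$ on $[t_2,t_3]$.

\textbf{Step (4):} Proposition \ref{final} applies with $T=t_3$ and extends the pair to $[0,t_3+\tau_*]$. All the assumptions of Lemma \ref{lift} hold, with $\lambda=\Lambda/t_0$. Since $t_3+\tau_*\leq5\eps\leq\tau$, the history $\phi$ is null controllable on $[0,\tau]$ by Remark \ref{rest}.
\end{proof}

\subsection{Necessity of the series condition}

Consider the following linear case of equation \eqref{eq}:
\begin{equation}\label{lineq}
\partial_ty(t)=\Delta y(t)+b(t)y(t)+a(t)y(\rho(t))+\int_{\rho(t)}^tk(t,s)y(s)ds+\chi_\omega u(t),
\end{equation}
where still $\rho(t)=t-\sigma(\|y(t)\|)$. For this equation, we also allow controls in $L^2(]0,\tau[\times\Omega)$ and mild solutions that are only continuous with values in $X$. We assume the following.
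\begin{enumerate}
\item[$\mathbf{(H_3)}$] $\Omega\setminus\overline\omega\neq\emptyset$. The functions $a,b,k$ are bounded, Borel and independent of $x$. Moreover, $a\geq0$, $k\geq0$ and $\inf a+\inf k>0$.
\end{enumerate}
After a translation, the closed ball of center $0$ and some radius $d\leq1$ lies in $\Omega\setminus\overline\omega$. We put $c=d^2/2$ and
\begin{equation*}
\psi_\mu(x)=e^{-\mu|x|^2/2}\cos(\mu x_1),\qquad\mu\geq1 .
\end{equation*}

\begin{lem}\label{packet}
There are $\phi_0\in C_c^\infty(\Omega)$ and $c_1,C>0$ such that, for all large $\mu$,
\begin{enumerate}
\item[(i)] $|S(r)\psi_\mu|\leq2e^{-c\mu}$ on $\omega$ for all $r\geq0$;
\item[(ii)] $\langle\phi_0,S(r)\psi_\mu\rangle\geq-Ce^{-c\mu}$ for all $r\geq0$;
\item[(iii)] $\langle\phi_0,S(r)\psi_\mu\rangle\geq c_1e^{-\sqrt{2\mu}}$ for $0\leq r\leq\mu^{-2}$.
\end{enumerate}
\end{lem}
\begin{proof}
The solution of the heat equation in $\R^N$ with initial value $\psi_\mu$ is
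\begin{equation*}
\Psi(r,x)=(1+2\mu r)^{-N/2}\operatorname{Re}\exp\Big(\frac{-\mu|x|^2/2+i\mu x_1-\mu^2r}{1+2\mu r}\Big).
\end{equation*}
For $|x|\geq d$ we have $|\Psi(r,x)|\leq e^{-c\mu}$, because $d\leq1$. This holds in particular on $\omega$ and on $\partial\Omega$. By the maximum principle,
\begin{equation}\label{mp}
|S(r)\psi_\mu-\Psi(r)|\leq e^{-c\mu}\quad\text{in }\Omega,\qquad r\geq0,
\end{equation}
and (i) follows.

Let $\Gamma$ be the smooth real function with Fourier transform $\widehat\Gamma(\xi)=e^{-\sqrt{|\xi|}}$. Let $\vartheta\neq0$ be smooth, real, even and supported in $\{|x|<d/2\}$, and put $\phi_0=(\vartheta*\vartheta)\,\Gamma$. Since $\sqrt{|\xi-\xi'|}\leq\sqrt{|\xi|}+\sqrt{|\xi'|}$, there is $c_0>0$ with
\begin{equation*}
\widehat{\phi_0}(\xi)=(2\pi)^{-N}\big(\widehat\vartheta^{\,2}*\widehat\Gamma\big)(\xi)\geq c_0e^{-\sqrt{|\xi|}} .
\end{equation*}
The function $(2\pi)^{-N}\widehat{\psi_\mu}$ is the average of the two Gaussian probability densities with means $(\pm\mu,0,\dots,0)$ and covariance $\mu I$. For large $\mu$, at least half of its mass lies in $\{|\xi|\leq2\mu\}$. Therefore
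\begin{equation*}
\langle\phi_0,\Psi(r)\rangle=(2\pi)^{-N}\int_{\R^N}\widehat{\phi_0}(\xi)\,e^{-r|\xi|^2}\,\widehat{\psi_\mu}(\xi)\,d\xi
\end{equation*}
is nonnegative for all $r\geq0$, and it is at least $\frac12c_0e^{-4}e^{-\sqrt{2\mu}}$ for $r\leq\mu^{-2}$. With \eqref{mp}, this proves (ii) and (iii).
\end{proof}

\begin{thm}\label{negative}
Assume $\mathbf{(H_0)}$ and $\mathbf{(H_3)}$, and suppose that \eqref{S} fails. Let $\nu>0$, and let $\phi(t)=\nu\phi_0$ for $t\leq0$. Then, for every $\tau>0$ and every $u\in L^2(]0,\tau[\times\Omega)$, every mild solution of equation \eqref{lineq} satisfies $y(\tau)\neq0$.
\end{thm}
\begin{proof}
Fix $\nu$, $\tau$, $u$ and $y$. Constants may depend on these, but not on $\mu$ or on the integer $n$ introduced below.

\textbf{Step (1):} Approximate positivity. Let
\begin{equation*}
P(t,r)=\langle y(t),S(r)\psi_\mu\rangle,\qquad t\leq\tau,\quad r\geq0,
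\end{equation*}
and $U(t,s)=\exp\int_s^tb$. The function $U$ is bounded above and below by positive constants for $0\leq s\leq t\leq\tau$. For $0\leq t'\leq t\leq\tau$, the variation of constants formula and Lemma \ref{packet}(i) give
\begin{equation}\label{P}
\begin{aligned}
P(t,r)={}&U(t,t')P(t',r+t-t')+\int_{t'}^tU(t,s)\Big[a(s)P(\rho(s),r+t-s)\\
&+\int_{\rho(s)}^sk(s,s')P(s',r+t-s)ds'\Big]ds+O(e^{-c\mu}),
\end{aligned}
\end{equation}
uniformly in $t'$, $t$ and $r$. Let $P^\pm=\max(\pm P,0)$ and $V(t)=\sup\{P^-(s,r):s\leq t,\ r\geq0\}$, which is finite. We use \eqref{P} with $t'=0$, Lemma \ref{packet}(ii), the signs of $a$ and $k$, and the boundedness of $s-\rho(s)$. This gives
\begin{equation*}
V(t)\leq Ce^{-c\mu}+C\int_0^tV(s)ds .
\end{equation*}
By Gr\"onwall's lemma, $P^-\leq Ce^{-c\mu}$. Consequently, \eqref{P} remains true with $P$ replaced by $P^+$ throughout.

\textbf{Step (2):} Counting the passages through the delay. Let $\tau_0=0$. For $j\geq1$, let $\tau_j$ be the first $t\in[\tau_{j-1},\tau]$ with $\rho(t)\geq\tau_{j-1}-j^{-2}$, and let $\tau_j=\tau$ if there is no such $t$. Then
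\begin{equation}\label{before}
\rho(s)<\tau_{j-1}-j^{-2}\qquad\text{for }s\in[\tau_{j-1},\tau_j[,
\end{equation}
and
\begin{equation}\label{length}
\sigma(\|y(\tau_j)\|)=\tau_j-\rho(\tau_j)\leq\tau_j-\tau_{j-1}+j^{-2}\qquad\text{if }\tau_j<\tau .
\end{equation}
Fix $n\geq1$, put $\eta=1/(n\mu^2)$, and define
\begin{equation*}
I_j=\inf\{P^+(t,r):\ t\leq\tau_j,\ 0\leq r\leq(n-j)\eta\},\qquad0\leq j\leq n .
\end{equation*}
By Lemma \ref{packet}(iii), $I_0\geq\nu c_1e^{-\sqrt{2\mu}}$. We claim that there is $c_2\in\,]0,1]$ such that
\begin{equation}\label{rec}
I_j\geq c_2\eta n^{-2}I_{j-1}-Ce^{-c\mu},\qquad1\leq j\leq n .
\end{equation}
Let $t\leq\tau_j$ and $0\leq r\leq(n-j)\eta$.

\textbf{Case 1.} If $t\leq\tau_{j-1}$, then $P^+(t,r)\geq I_{j-1}$.

\textbf{Case 2.} If $\tau_{j-1}<t\leq\tau_{j-1}+\eta$, we use \eqref{P} for $P^+$ with $t'=\tau_{j-1}$. The first term is at least $(\inf U)I_{j-1}$, and the integral is nonnegative.

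\textbf{Case 3.} If $t>\tau_{j-1}+\eta$, we use \eqref{P} for $P^+$ with $t'=t-\eta$. For $s\in\,]t',t[$, we have $r+t-s\leq(n-j+1)\eta$. By \eqref{before}, the interval $[\rho(s),s]$ contains $[\tau_{j-1}-n^{-2},\tau_{j-1}]$. So the expression in brackets is at least $(\inf a+n^{-2}\inf k)I_{j-1}$, on an interval of length $\eta$.

These three cases prove \eqref{rec}.

\textbf{Step (3):} Conclusion. Iterating \eqref{rec}, we find
\begin{equation*}
I_n\geq\Big(\frac{c_2}{n^3\mu^2}\Big)^n\nu c_1e^{-\sqrt{2\mu}}-Cne^{-c\mu}.
\end{equation*}
Take $\mu=(7/c)\,n\log n$. As $n\to+\infty$, the first term is $n^{-5n+o(n)}$ and the second is $Cn^{1-7n}$. Since $P^+(t,0)\leq|\Omega|^{1/2}\|y(t)\|$, there is $n_0$ such that
\begin{equation}\label{lower}
\|y(\tau_n)\|\geq n^{-6n}\geq\frac1{(7n)!},\qquad n\geq n_0 .
\end{equation}
Suppose that $\tau_n<\tau$ for all $n$. Then \eqref{length} and \eqref{lower} give $\sum_{n\geq n_0}\sigma(1/(7n)!)\leq\tau+2$. Since $\sigma$ is nondecreasing, this implies \eqref{S}, a contradiction. Hence $\tau_n=\tau$ for all large $n$, and \eqref{lower} shows that $y(\tau)\neq0$.
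\end{proof}

The three theorems combine into the following characterization.

\begin{cor}\label{iff}
Assume $\mathbf{(H_0)}$ and $\Omega\setminus\overline\omega\neq\emptyset$.
\begin{enumerate}
\item[(a)] Under $\mathbf{(H_3)}$, and for any $\tau>0$, equation \eqref{lineq} is locally null controllable on $[0,\tau]$ if and only if \eqref{S} holds.
\item[(b)] For any $\tau>0$, the equations \eqref{eq} that satisfy $\mathbf{(H_1)}$ and $\mathbf{(H_2)}$ are all globally null controllable on $[0,\tau]$ if and only if $\sigma\not\equiv0$ and \eqref{S} holds.
\end{enumerate}
\end{cor}
\begin{proof}
By Theorems \ref{local}, \ref{global} and \ref{negative}, it only remains to exclude $\sigma\equiv0$ in (b). In that case the class contains $\partial_ty=\Delta y+y^2+\chi_\omega u$, and we use the classical localized blow-up argument, as in \cite{FCZ}. Take $\psi=\xi^4$, with $\xi\in C_c^\infty(\Omega\setminus\overline\omega)$ and $\int\psi=1$. Then $|\Delta\psi|\leq C\psi^{1/2}$, so
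\begin{equation*}
\frac d{dt}\langle y,\psi\rangle=\langle y,\Delta\psi\rangle+\langle y^2,\psi\rangle\geq\frac12\langle y^2,\psi\rangle-C\geq\frac12\langle y,\psi\rangle^2-C .
\end{equation*}
If $\langle\phi(0),\psi\rangle$ is large, then $\langle y,\psi\rangle$ increases whatever the control, and $y$ never vanishes.
\end{proof}

\section{Application}\label{sec6}

We return to the one-dimensional model of \cite[Section 6]{DEE}, with the norm-dependent delay used in its abstract formulation and without its memory term:
\begin{equation}\label{ex}
\left\{\begin{array}{l}
\partial_ty(t,x)=\partial_x^2y(t,x)+b(t)y(t,x)+h\big(t,y(\rho(t),x),\partial_xy(\rho(t),x)\big)+\chi_{]a_1,a_2[}(x)u(t,x),\\[4pt]
\rho(t)=t-\sigma\big(\|y(t)\|_{L^2(0,\pi)}\big),\qquad y(t,0)=y(t,\pi)=0,\qquad t\in[0,\tau],\\[4pt]
y(t)=\phi(t),\qquad t\in\,]-\infty,0].
\end{array}\right.
\end{equation}
Here $0<a_1<a_2<\pi$, and $b$ is bounded and measurable. The function $h$ is continuous, satisfies $h(t,0,0)=0$, and is locally Lipschitz in its last two variables, uniformly in $t$. In contrast with \cite{DEE}, it need not be bounded.

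For $\alpha\geq0$, let
\begin{equation*}
\sigma_\alpha(r)=\frac1{\log(1/r)\,\big(\log\log(1/r)\big)^\alpha},\qquad0<r\leq e^{-3},
\end{equation*}
with $\sigma_\alpha(0)=0$ and $\sigma_\alpha$ constant on $[e^{-3},+\infty[$. We check the assumptions.
\begin{itemize}
\item Assumption $\mathbf{(H_0)}$ holds for $\sigma_\alpha$, for the powers $r^\alpha$ with $\alpha>0$, and for positive constants.
\item Assumptions $\mathbf{(H_1)}$ and $\mathbf{(H_2)}$ hold with $B=(b(t),0)$ and $f=h$. Assumption $\mathbf{(H_3)}$ holds when $h(t,z_0,z_1)=az_0$ with a constant $a>0$.
\item Condition \eqref{S} holds for the powers and fails for positive constants. Since
\begin{equation*}
\sigma_\alpha(1/n!)\sim\frac1{n(\log n)^{1+\alpha}},
\end{equation*}
it holds for $\sigma_\alpha$ exactly when $\alpha>0$. In particular, it is strictly weaker than the Dini condition $\int_0\sigma(r)\,dr/r<+\infty$, which requires $\alpha>1$.
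\end{itemize}
Theorems \ref{global} and \ref{negative} give the following result.

\begin{prop}
Let $\tau>0$. If $\sigma=\sigma_\alpha$ or $\sigma(r)=r^\alpha$, with $\alpha>0$, then equation \eqref{ex} is globally null controllable on $[0,\tau]$. If $\sigma=\sigma_0$ or $\sigma$ is a positive constant, and $h(t,z_0,z_1)=az_0$ with $a>0$, then it is not locally null controllable on $[0,\tau]$.
\end{prop}

The Hutchinson and Nicholson equations of Section \ref{sec1} also satisfy $\mathbf{(H_1)}$ and $\mathbf{(H_2)}$. With a delay $\sigma(\|y(t)\|)$ as in Theorem \ref{global}, they are therefore globally null controllable in any time and any dimension. The controlled states are not required to stay nonnegative.

\begin{rem}
Three cases are not covered. The proof of Theorem \ref{negative} uses the sign of the feedback, and we do not know whether \eqref{S} is necessary when $a<0$. Lemma \ref{lift} uses the dependence of the delay on the norm of the state, so it does not apply to a pointwise delay $\sigma(|y(t,x)|)$. Finally, our memory term is of lower order and acts over the window $[\rho(t),t]$. A memory over the whole interval $[0,t]$, as in \cite{DEE}, can prevent null controllability by itself \cite{GI,HP,SV}.
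\end{rem}

\end{document}
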